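# The Approximability of Lossless Tree Ensemble Compression on Continuous Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree ensemble is compressed losslessly when it is replaced by a smaller ensemble with the same score on every input. Shallow trees are easy to simplify one at a time, but this misses redundancy that is spread across trees. We determine how close an efficient algorithm can come to the smallest equivalent ensemble. For trees of depth $d$ on continuous features, a simple normal form has at most $2^{O(d)}$ times the optimal number of leaves. We prove that the exponential loss is necessary: there is a constant $c>0$ such that, for every sufficiently large fixed $d$, approximation within $2^{cd}$ is NP-hard. This holds for unweighted votes of binary-leaf trees, even if the output may use new trees of any depth with real leaves. When depth is unbounded, no polynomial-time algorithm achieves ratio $2^{(\log N)^{1/2-\varepsilon}}$ on ensembles with $N$ leaves, unless NP has quasi-polynomial-time algorithms. The main tool is a direct product theorem for a family of signed sums of boxes.

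## 1 Introduction

Boosted trees and random forests predict by adding the outputs of many trees. The sum, called the score, determines the predicted probabilities. A smaller ensemble with the same score is cheaper to store and evaluate, and it keeps every prediction and probability of the original.

McTavish, Donnelly, Seltzer and Rudin [12] compress shallow ensembles in this way. They merge trees that compute the same function and replace each remaining tree by its sparsest equivalent. For any fixed depth this takes polynomial time. The result need not be the smallest ensemble, however. If we cut the real line into many intervals and take one tree for each, no two trees are equivalent, yet their sum is a constant.

This raises the question of whether one can efficiently find the smallest ensemble with a given score, or one close to it. Exact minimization is NP-hard for the closely related problem of writing a matrix as a sum of weighted rectangles [9]. To our knowledge, nothing ruled out a constant-factor approximation for all depths and dimensions. The obstacle to a lower bound is that a compression algorithm may invent new trees and arrange for their leaves to cancel.

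We show that the best possible ratio is $2^{\Theta(d)}$ for depth $d$, unless P = NP. All results concern threshold splits on continuous features. Our contributions are the following.

1. We prove that minimizing the total number of leaves is NP-hard to approximate within $2^{cd}$, for an absolute $c>0$ and every sufficiently large fixed depth $d$. The same holds with the number of features in place of $d$. An elementary algorithm matches both bounds up to the constant in the exponent.
2. For unbounded depth, we rule out ratio $2^{(\log N)^{1/2-\varepsilon}}$, unless NP has quasi-polynomial-time algorithms.
3. We obtain these results from a direct product theorem. We construct a function of seven features with a constant hardness gap and prove that the gap grows exponentially under tensor powers, whatever cancellations are used.

## 2 Related Work

**Decision Equivalence.** Equivalence of single trees was studied by Cockett [3]. Finding the smallest equivalent tree is NP-hard [18], and is hard to approximate [16, 11]. Those results require the output to be one tree. They also require growing depth, since a tree of fixed depth can be minimized by exhaustive search. Our hardness comes from interactions among trees and holds at fixed depth.

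**Compressing Ensembles.** Vidal and Schiffer [17] convert an ensemble to one tree, and Emine et al. [6] reweight and prune its trees. Both preserve predicted classes. Like [12], we preserve the score. If only the given trees may be used, preserving the score is a sparse linear system, and general problems of that kind are hard to approximate [1, 2]. In those reductions the available vectors are part of the input. Here every axis-aligned box is available.

**Sums of Boxes.** The closest earlier work is by Karloff, Korn, Makarychev and Rabani [9]. They prove that minimizing the number of weighted rectangles is NP-hard, already in one dimension, and give a 2.56-approximation in two dimensions. They leave APX-hardness open. Our reduction starts at seven dimensions and does not settle their two-dimensional case. We use their description of a function by its corners. Ki and Guntuboyina [10] compare the minimum total leaf weight of an ensemble with Hardy–Krause variation, within a factor exponential in depth. Our upper bound is a counting analogue of that comparison, included to show that the lower bound has the right form.

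**Hardness Techniques.** We use gap 3-coloring [14], parallel repetition [15], and degree reduction by expanders [13]. Permuting colors so that every label is used equally often is an idea from the hardness of domatic number [7]. The hints in our product theorem adapt the dependency-breaking variables of parallel repetition proofs [15, 8]. We combine them with a decoupling argument of a standard type [4].

## 3 Preliminaries

The feature space is $\mathbb R^p$. A tree makes queries $\mathbb 1\{x_j\le a\}$ and has a real value at each leaf. An *ensemble* is a nonempty finite list of trees, and its *score* is their sum. Numbers given to an algorithm are rational. A *weighted vote* is a convex combination of trees with leaves in $\{0,1\}$, which is the form of ensemble compressed in [12]. It is *unweighted* if all weights are equal.

**Definition 3.1 (Optimal Compression).** For a score $f$, let $\mathrm{OPT}(f)$ be the least total number of leaves in an ensemble whose score equals $f$ on all of $\mathbb R^p$. An algorithm has *ratio* $\rho$ if it always returns such an ensemble with at most $\rho\cdot\mathrm{OPT}(f)$ leaves.

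**Corners.** Let $\overline{\mathbb R}=\mathbb R\cup\{\pm\infty\}$. A *box* is a set $\{x\in\mathbb R^p: a_j<x_j\le b_j\text{ for all }j\}$ with $a_j<b_j$ in $\overline{\mathbb R}$. Every nonempty leaf region is a box. Conversely, the indicator of a box with $k$ finite endpoints is a tree of depth $k$ with $k+1$ leaves.

Write $\delta_a$ for the unit vector at a point $a$. A *brick* is a vector
$$\pm\bigotimes_{j=1}^p(\delta_{a_j}-\delta_{b_j}),\qquad a_j\ne b_j\in\overline{\mathbb R}.$$
The $2^p$ points in its support are its *corners*. For $U$ in the span of the bricks, $\mathrm{rank}(U)$ is the least number of bricks whose real span contains $U$. Define
$$\Phi(U)(x)=\sum_z U(z)\,\mathbb 1\{x>z\},$$
where $x>z$ means that $x_j>z_j$ for every $j$.

**Lemma 3.2.** *The map $\Phi$ is a linear bijection from the span of the bricks to the space of scores, and it takes bricks to signed box indicators. Hence $\mathrm{rank}(U)$ is the least number of weighted boxes that sum to $\Phi(U)$, and $\mathrm{rank}(U)\le\mathrm{OPT}(\Phi(U))$.*

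The order of the values on a coordinate does not affect rank. We therefore use abstract symbols as values and regard distinct symbols as distinct integers.

**Cited results.** We use three known theorems.

* **(F1) Gap 3-coloring** [14]. There is $\psi>0$ such that it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\psi$ fraction of the edges monochromatic. We call the latter graphs *far*.
* **(F2) Parallel repetition** [15]. If a two-prover one-round game has value at most $1-\xi$, its $r$-fold repetition has value at most $2^{-c_0r}$. Here $c_0>0$ depends only on $\xi>0$ and the numbers of answers.
* **(F3) Expanders** (see [5]). There is a constant $\Delta$ such that on any finite set $S$ one can build, in polynomial time, a loopless multigraph of degree at most $\Delta$ in which at least $|A|$ edges leave every $A\subseteq S$ with $|A|\le|S|/2$.

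## 4 Methods

Section 4.1 gives the upper bound. Sections 4.2 and 4.3 encode a graph as a vector in seven dimensions. Section 4.4 amplifies the gap, and Section 4.5 returns to ensembles. Proofs are in Appendix B.

### 4.1 Compressing to a Normal Form

Algorithm 1 rewrites every leaf in terms of orthants and collects equal terms.

> **Algorithm 1** OrthantForm
>
> **Input:** An ensemble with score $f$.
>
> 1. For each leaf, list the corners of its box that have no coordinate $+\infty$.
> 2. Add the signed leaf values at each listed corner $z$ to obtain $U(z)$, where $U=\Phi^{-1}(f)$.
> 3. Return a tree for $U(z)\mathbb 1\{x>z\}$ for each listed $z$ with $U(z)\ne0$. If there is none, return one zero leaf.

**Proposition 4.1.** *On ensembles of depth at most $d$ over $p$ features, Algorithm 1 has ratio $\min\{(d+1)4^d,\ (p+1)2^p\}$. Its runtime is $2^{\min(d,p)}$ times a polynomial in the input length.*

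The comparison is with the best ensemble of any depth.

### 4.2 Encoding Colorings with Rectangles

We first express a coloring problem as a choice of two-dimensional bricks, most of whose corners must cancel.

**Definition 4.2 (Tile System).** A tile system has a loopless 3-regular multigraph, whose vertices $q\in Q$ are *positions* and whose edges $o$ are *ports*, together with the following data.

* Each position has a *pin* $z_q\in\mathbb R^2$ and a sign $\sigma_q$. The pins are distinct.
* Each port has a finite set $Z_o\subset\mathbb R^2$ of *port points*. These sets are disjoint and contain no pin. The two ends $q$ of $o$ have opposite signs $\sigma_{q,o}$.
* Each position has a label set $\Sigma_q$, and all label sets have the same size $H$. A *tile* is a pair $(q,a)$ with $a\in\Sigma_q$. It has a brick of the form
$$R_{q,a}=\sigma_q\delta_{z_q}+\sum_{o\ni q}\sigma_{q,o}\,\delta_{z_{q,o}(a)},\qquad z_{q,o}(a)\in Z_o .$$

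The *target* is $\tau=\sum_q\sigma_q\delta_{z_q}$.

**Lemma 4.3.** *There is a constant $\gamma\in(0,1/128]$ with the following property. Given a graph $G$ with $n$ edges and an integer $K\ge2$, one can build in time $(2n)^{O(\log K)}$ a tile system such that:*

*(a) $\sum_{q,a}R_{q,a}=H\tau$.*

*(b) If $G$ is 3-colorable, there are bijections $a_q:[H]\to\Sigma_q$ with $\sum_qR_{q,a_q(h)}=\tau$ for every $h\in[H]$.*

*(c) If $G$ is far, then for every set $\Lambda$ of at most $K|Q|$ tiles there is a function $y$ from the port points to $[-1,1]$ with*
$$\sum_{o\ni q}\sigma_{q,o}\,y(z_{q,o}(a))\ge\gamma\qquad\text{for all }(q,a)\in\Lambda. \tag{1}$$

By (a), the port points cancel when all tiles are added. By (c), for a far graph they cannot come close to cancelling in any nonnegative combination of a short list of tiles.

### 4.3 Making the Intended Boxes Worth Using

A compression algorithm has no obligation to use our tiles. We therefore put each tile in a slice of its own, where it must be paid for anyway. A brick that accounts for this slice has a free opposite face, which can help to build a copy of the target. Four more coordinates serve as tags that keep different slices from overlapping much.

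Number the $M=H|Q|$ tiles by $j\in\mathbb Z_M$, and write $R_j$ for their bricks. Take symbols $u^+,u^-$ for $u\in\mathbb Z_M$. For $s\in\mathbb Z_M^4$ define
$$F_{j,s}=\bigotimes_{i=1}^4\big(\delta_{s_i^+}-\delta_{(s_i+j)^-}\big),\qquad \chi=\Big(\sum_{u}(\delta_{u^+}-\delta_{u^-})\Big)^{\otimes4}.$$
Then $\sum_sF_{j,s}=\chi$ for every $j$.

An *item* is a pair $\iota=(j,s)$, and its *core* is the six-dimensional brick $C_\iota=F_{j,s}\otimes R_j$. There are $Y=M^5$ items. Add a first coordinate whose symbols are the items and the *copies* $h\in[H]$, and set
$$V=\sum_\iota\delta_\iota\otimes C_\iota-\sum_{h\in[H]}\delta_h\otimes\chi\otimes\tau. \tag{2}$$
The bricks $\pm(\delta_\iota-\delta_h)\otimes C_\iota$ are *intended*. All other seven-dimensional bricks are *wild*.

**Lemma 4.4.** *The vector $V$ lies in the span of the bricks. It has $80Y$ nonzero entries, half equal to $1$ and half to $-1$. If $G$ is 3-colorable, $V$ is a sum of $Y$ intended bricks.*

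### 4.4 Amplifying the Gap

For a colorable graph, Lemma 4.4 gives $\mathrm{rank}(V^{\otimes t})\le Y^t$. Lower bounds on rank do not multiply automatically, because a representation of $V^{\otimes t}$ need not be a product. The next theorem is our main technical result.

**Theorem 4.5 (Direct Product).** *Let $\kappa=\gamma^2/1296$ and $t\ge1$. If $G$ is far and $V$ is built with $K=\lceil36^t/\kappa\rceil$, then*
$$\mathrm{rank}(V^{\otimes t})\ge(1+\kappa)^tY^t .$$

The proof draws a random linear functional that is nonzero on $V^{\otimes t}$. It must then be nonzero on some brick of any representation. If each brick is detected only rarely, there must be many bricks.

A fixed distribution of functionals gives the bound $Y^t$. To go further, we tailor the distribution to the representation. Once a location is fixed in all factors but one, few bricks remain, so Lemma 4.3(c) supplies a perturbation in the remaining factor. The difficulty is that the $t$ perturbations depend on one another. We let each depend on the other factors only through random hints, and show that the gains then multiply.

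### 4.5 Hardness of Compression

> **Algorithm 2** HardEnsemble
>
> **Input:** A graph $G$ and an integer $t\ge1$.
>
> 1. Build the tile system with $K=\lceil36^t/\kappa\rceil$, and form $V$ by (2).
> 2. For each $z$ with $V^{\otimes t}(z)=1$, create the tree $\mathbb 1\{x>z\}$.
> 3. For each $z$ with $V^{\otimes t}(z)=-1$, create the tree $1-\mathbb 1\{x>z\}$.
> 4. Return the unweighted vote of these trees.

**Theorem 4.6.** *On a graph with $n$ edges, Algorithm 2 runs in time $(2n)^{O(t^2)}$. It returns an unweighted vote of trees of depth $7t$ on $7t$ continuous features. Its score $g$ satisfies the following.*

* *If $G$ is 3-colorable, $g$ is the score of a weighted vote of depth at most $14t$ with at most $(14t+1)Y^t+2$ leaves.*
* *If $G$ is far, $\mathrm{OPT}(g)\ge(1+\kappa)^tY^t$.*

**Corollary 4.7.** *There is a constant $c>0$ such that the following hold for ensembles on continuous features, even when the input is an unweighted vote.*

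1. *For every sufficiently large fixed $d$, it is NP-hard to approximate $\mathrm{OPT}$ within $2^{cd}$ on inputs of depth at most $d$.*
2. *For every sufficiently large fixed $p$, it is NP-hard to approximate $\mathrm{OPT}$ within $2^{cp}$ on inputs with $p$ features.*
3. *For every $\varepsilon>0$, no polynomial-time algorithm approximates $\mathrm{OPT}$ within $2^{(\log N)^{1/2-\varepsilon}}$ on inputs with $N$ leaves, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.*

*Part 1 also holds if the minimum is taken only over ensembles of depth at most $d$, only over weighted votes, or both.*

**Remark 4.8.** The same construction applies to rule ensembles, whose size is the number of weighted boxes. By Lemmas 3.2 and 4.4 and Theorem 4.5, for every fixed $t\ge1$ it is NP-hard to approximate this size on $7t$ features within any factor below $(1+\kappa)^t$.

## 5 Conclusion

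Unless P = NP, the best polynomial-time ratio for lossless compression of depth-$d$ ensembles on continuous features is $2^{\Theta(d)}$. At fixed depth, optimality tree by tree is therefore attainable, while even approximate optimality of the whole ensemble is not.

The result is worst-case and asymptotic. Our constant $c$ is very small, so it gives no useful numerical bound at depth three. The construction uses many thresholds per feature and does not cover binary features. We leave open the best base of the exponential, the binary case, and whether the exponent $1/2$ in Corollary 4.7(3) can be raised.

## A Additional Construction Details

This appendix builds the tile system of Lemma 4.3. Put $D=3\Delta$ and $\gamma=1/(64D(D+1))$.

### A.1 The Game

Choose a uniformly random edge of $G$ and a uniformly random endpoint. The first prover receives the edge and names distinct colors for its two ends. The second receives the endpoint and names a color. They win if they agree on that endpoint.

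If $G$ is far, the value is at most $1-\psi/2$. Indeed, on each edge that the second prover's coloring leaves monochromatic, they lose at one endpoint or both. By (F2) we can choose $r=O(\log K)$ so that, for far $G$,
$$\text{the $r$-fold repeated game has value less than }\frac1{144DK}. \tag{3}$$

A *node* is a question pair $k=(u,v)$ of the repeated game. There are $n'=(2n)^r$ nodes, all equally likely. Let $\Sigma_k$ be the set of $H=6^r$ answers to $u$. Let $\pi_k:\Sigma_k\to[3]^r$ give the matching answer to $v$.

### A.2 Links

We join the nodes by *links* using (F3). A link $\ell$ has a map $\pi_{\ell,k}$ on $\Sigma_k$ at each end $k$.

* For each $u$, place an expander on the nodes with first question $u$. The maps are the identity.
* For each $v$, place an expander on the nodes with second question $v$. The maps are $\pi_k$.
* Place one expander on all nodes. The maps send every label to one common value.

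Each node $k$ has $D_k$ links, with $1\le D_k\le D$. The two maps of any link have the same range, and each value has equally many preimages under both.

### A.3 Tiles

List the links at $k$ as $\ell_0,\dots,\ell_{D_k-1}$, and designate a first and a second end of each link. The positions are the pairs $(k,m)$ with $m\in\mathbb Z_{2D_k}$, each with label set $\Sigma_k$.

The horizontal symbols are $(k,a)$ for labels $a$, and $(\ell,0),(\ell,1)$ for links $\ell$. The vertical symbols are $(k,i)$ for $0\le i<D_k$, and $(\ell,b)$ for $b$ in the range of the maps of $\ell$. Define vertical symbols
$$W_{k,2i}(a)=(k,i),\qquad W_{k,2i+1}(a)=(\ell_i,\pi_{\ell_i,k}(a)).$$
If $k$ is the first end of $\ell_i$, define horizontal symbols $X_{k,2i}=(\ell_i,0)$ and $X_{k,2i+1}=(\ell_i,1)$. If it is the second end, exchange these two. Set
$$R_{(k,m),a}=\big(\delta_{(k,a)}-\delta_{X_{k,m}}\big)\otimes\big(\delta_{W_{k,m+1}(a)}-\delta_{W_{k,m}(a)}\big).$$

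The corners of these bricks are of three kinds.

* **Cycle ports.** For each $(k,m)$, the points $((k,a),W_{k,m}(a))$ with $a\in\Sigma_k$ form a port. It has sign $+$ at position $(k,m-1)$ and sign $-$ at position $(k,m)$.
* **Link ports.** For each horizontal symbol $X\in\{(\ell,0),(\ell,1)\}$, the points $(X,(\ell,b))$ form a port. It joins the two positions that use $X$, one at each end of $\ell$. One has even index and sign $-$. The other has odd index and sign $+$.
* **Pins.** The remaining corner at position $(k,m)$ has the form $(X_{k,m},(k,i))$. Neither it nor its sign depends on $a$. It determines $k$ and $X_{k,m}$, and hence the position.

Each position has two cycle ports and one link port, and no port is a loop. The port point sets are disjoint and avoid the pins. So this is a tile system. It has $|Q|\le2Dn'$ and is built in time $(2n)^{O(\log K)}$.

## B Theorem Proofs

### Proof of Lemma 3.2

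For $a<b$ we have $\mathbb 1\{x>a\}-\mathbb 1\{x>b\}=\mathbb 1\{a<x\le b\}$. So $\Phi$ takes bricks to signed box indicators, and these span the scores.

For a univariate score $g$, define $\partial g(z)=g(z^+)-g(z)$ for finite $z$. Put $\partial g(-\infty)=\lim_{x\to-\infty}g(x)$ and $\partial g(+\infty)=-\lim_{x\to+\infty}g(x)$. This linear map takes $\mathbb 1\{a<x\le b\}$ to $\delta_a-\delta_b$. Applying it in every coordinate inverts $\Phi$.

Finally, an ensemble with $L$ leaves is a sum of at most $L$ weighted boxes. ∎

### Proof of Proposition 4.1

Terms of $\Phi(U)$ with a coordinate $+\infty$ vanish, so the output has score $f$. A box with at most $d$ finite endpoints has at most $2^{\min(d,p)}$ corners free of $+\infty$, which gives the runtime.

Every $z\in\mathrm{supp}\,U$ is a corner of an input leaf. It therefore has at most $\min(d,p)$ finite coordinates, and its tree has at most $\min(d,p)+1$ leaves. Since $|\mathrm{supp}\,U|\le2^p\,\mathrm{rank}(U)$, Lemma 3.2 gives the ratio $(p+1)2^p$.

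For the other bound, take any $\omega\in\{\pm\infty\}^p$. The linear map $\delta_z\mapsto\bigotimes_j(\delta_{z_j}-\delta_{\omega_j})$ fixes every brick, so
$$U=\sum_zU(z)\bigotimes_j(\delta_{z_j}-\delta_{\omega_j}).$$
For uniformly random $\omega$, each term is nonzero with probability at most $2^{d-p}$. Some $\omega$ thus leaves at most $2^d\,\mathrm{rank}(U)$ terms. Each has at most $d$ finite endpoints, and so at most $2^d$ corners free of $+\infty$. Hence the algorithm returns at most $4^d\,\mathrm{OPT}(f)$ trees. ∎

### Proof of Lemma 4.3

**(a)** Each pin occurs $H$ times. Each cycle port point occurs once with each sign. Each link port point occurs equally often with each sign, because its two preimages have equal size.

**(b)** Fix a proper coloring and identify $[H]$ with $S_3^r$. For $h\in S_3^r$, answer the $i$th question using the coloring permuted by $h_i$. Let $a_{(k,m)}(h)$ be the resulting first answer at node $k$.

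The group $S_3$ acts simply transitively on ordered pairs of distinct colors, so $a_{(k,m)}$ is a bijection. For fixed $h$, the labels agree around every cycle and their images agree across every link. All port points therefore cancel.

**(c)** We may assume that $\Lambda$ is nonempty. By the minimax theorem, it suffices to show that for every probability distribution $\mu$ on $\Lambda$, the vector $\sum\mu(q,a)R_{q,a}$ has $\ell_1$ norm at least $\gamma$ on the port points. Suppose this norm is less than $\gamma$. We derive a strategy that contradicts (3). All norms below are $\ell_1$ norms, and maps act on measures by pushforward.

*One measure per node.* Let $\mu_{k,m}$ be the measure $\mu((k,m),\cdot)$ on $\Sigma_k$, and put $\mu_k=\mu_{k,0}$. The cycle ports of $k$ contribute $\rho_k=\sum_m\|\mu_{k,m-1}-\mu_{k,m}\|$ to the norm. Thus $\|\mu_{k,m}-\mu_k\|\le\rho_k$ and $\sum_k\rho_k<\gamma$.

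A link port contributes the distance between the pushforwards of the measures at its two positions. By the triangle inequality,
$$\sum_{\ell=\{k,k'\}}\|\pi_{\ell,k}\mu_k-\pi_{\ell,k'}\mu_{k'}\|\le(D+1)\gamma=\frac1{64D}. \tag{4}$$
Also $1=\sum_{k,m}\|\mu_{k,m}\|\le2D(\sum_k\|\mu_k\|+\gamma)$, so $\sum_k\|\mu_k\|\ge1/(4D)$.

*One measure per question.* On an expander from (F3), any real numbers $(\zeta_k)$ with median $\zeta$ satisfy
$$\sum_k|\zeta_k-\zeta|\le\sum_{\{k,k'\}}|\zeta_k-\zeta_{k'}|,$$
where the right side sums over edges. This follows by applying the expansion property to each level set on either side of the median and integrating.

Apply this coordinatewise on the three kinds of expander. We obtain nonnegative measures $\nu_u,\nu_v$ and a number $\lambda$. By (4), the errors
$$\mathrm{err}_k=\|\mu_k-\nu_u\|+\|\pi_k\mu_k-\nu_v\|+\big|\|\mu_k\|-\lambda\big|,\qquad k=(u,v),$$
sum to at most $1/(64D)$. Therefore $\lambda n'\ge1/(8D)$ and $\sum_k\mathrm{err}_k\le\lambda n'/8$.

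At most a quarter of the nodes have $\mathrm{err}_k>\lambda/2$. Since $|\Lambda|\le2DKn'$, at most a quarter have $|\mathrm{supp}\,\mu_k|>8DK$. Call the other nodes *typical*.

*The strategy.* The provers answer independently, with probabilities proportional to $\nu_u$ and $\nu_v$. A prover whose measure is zero answers arbitrarily.

Let $k=(u,v)$ be typical and let $T=\mathrm{supp}\,\pi_k\mu_k$. Then $|T|\le8DK$, and
$$\sum_{b\in T}\min\{\pi_k\nu_u(b),\nu_v(b)\}\ \ge\ \|\mu_k\|-\|\mu_k-\nu_u\|-\|\pi_k\mu_k-\nu_v\|\ \ge\ \lambda/2 .$$
By Cauchy–Schwarz, $\sum_b\pi_k\nu_u(b)\,\nu_v(b)\ge(\lambda/2)^2/(8DK)$. Both $\|\nu_u\|$ and $\|\nu_v\|$ are at most $3\lambda/2$. So the provers win at $k$ with probability at least $1/(72DK)$. At least half the nodes are typical, which contradicts (3). ∎

### Proof of Lemma 4.4

By Lemma 4.3(a), $\sum_\iota C_\iota=H\,\chi\otimes\tau$. Hence
$$V=\frac1H\sum_{\iota,h}(\delta_\iota-\delta_h)\otimes C_\iota .$$
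So $V$ lies in the span of the bricks, and its entries sum to zero. In (2), the item slices have $64Y$ nonzero entries and the copy slices have $H(2M)^4|Q|=16Y$. All are $\pm1$.

If $G$ is 3-colorable, assign each item $\iota$ with tile $(q,a)$ to the copy $h(\iota)=a_q^{-1}(a)$. By Lemma 4.3(b), the cores assigned to any one copy sum to $\chi\otimes\tau$. Thus $V=\sum_\iota(\delta_\iota-\delta_{h(\iota)})\otimes C_\iota$. ∎

### Proof of Theorem 4.5

Put $\theta=\gamma/12$. Let $\mathcal B$ be a set of bricks whose span contains $V^{\otimes t}$. Write each as $\beta=\beta_1\otimes\dots\otimes\beta_t$, with seven-dimensional factors. We may assume $|\mathcal B|\le(2Y)^t$, since otherwise there is nothing to prove.

**Step 1: Tests.** We define a set $\mathcal E$ of tests on one factor. Each test produces a linear functional $\varphi$.

For each of the $64Y$ nonzero entries of $V$ in item slices, create three *item tests*. Each of them reads that entry.

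A *sheet* is a pair $(h,w)$ with $h\in[H]$ and $w\in\mathrm{supp}\,\chi$. For each sheet and each port $o$, create a *port test* $(h,w,o)$. It takes as a parameter a function $y$ from the port points to $[-1,1]$, and acts as follows.

1. Choose an end $q$ of $o$ uniformly at random.
2. Put each $z\in Z_o$ in a set $A$, independently, with probability $\theta\max\{0,\sigma_{q,o}y(z)\}$.
3. Return the functional
$$\varphi(U)=U(h,w,z_q)-\sigma_q\sigma_{q,o}\sum_{z\in A}U(h,w,z).$$

There are $H(2M)^4\cdot3|Q|/2=24Y$ port tests, so $|\mathcal E|=216Y$. Since $\tau$ vanishes on port points, **every outcome of every test has $\varphi(V)\ne0$.**

The *scope* of an item test is its entry. The scope of a port test consists of the points $(h,w,z)$ where $z$ is in $Z_o$ or is the pin of an end of $o$. For a brick $\alpha$, let $\mathcal N(\alpha)$ be the set of tests whose scope contains a corner of $\alpha$. A brick has 128 corners, and each point is in at most three scopes, so $|\mathcal N(\alpha)|\le384$. A test *detects* $\alpha$ if $\varphi(\alpha)\ne0$. Only tests in $\mathcal N(\alpha)$ can do so.

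**Step 2: Intended bricks.** Let $\alpha=\pm(\delta_\iota-\delta_h)\otimes F\otimes R_{q,a}$ be intended. We say that $\alpha$ has tile $(q,a)$ and *lies on* the 16 sheets $(h,w)$ with $w$ a corner of $F$.

The set $\mathcal N(\alpha)$ consists of 192 item tests and 48 port tests, namely the three ports of $q$ on each of these sheets. The item tests always detect $\alpha$.

Consider one of the port tests, with port $o$, and put $z=z_{q,o}(a)$. If the test chooses the end $q$, it detects $\alpha$ exactly when $z\notin A$. If it chooses the other end, it detects $\alpha$ exactly when $z\in A$. The signs at the two ends are opposite, so the detection probability is
$$\tfrac12\big(1-\theta\,\sigma_{q,o}\,y(z_{q,o}(a))\big). \tag{5}$$
For $y=0$, the detection probabilities sum to $192+24=216$.

**Step 3: Wild bricks.** Let $\alpha$ be wild. For an item test $e$, let $b_\alpha(e)$ be the indicator that its entry is a corner of $\alpha$. For a port test, let $b_\alpha(e)$ count the corners of $\alpha$ in its scope, with weight $1/2$ for pins and $\theta$ for port points. Whatever $y$ is, $b_\alpha(e)$ bounds the detection probability. We claim that
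$$\sum_eb_\alpha(e)\le205. \tag{6}$$

Port points contribute at most $128\theta\le1$ in total. To bound the rest, write $\alpha=(\delta_\zeta-\delta_{\zeta'})\otimes C$, and consider its two slices $\zeta,\zeta'$. Let $|C\cap C'|$ denote the number of common corners of two bricks.

* An item slice $\iota$ contributes $3|C\cap C_\iota|$. This is 192 if $C=\pm C_\iota$, and at most 96 otherwise.
* A copy slice contributes at most $64\cdot3/2=96$.
* Any other slice contributes 0.

Since $\alpha$ is wild, the sum is at most 192 unless both slices are items.

Suppose they are items $(j,s)\ne(j',s')$. If $j=j'$, their tags have no common corner. If $j\ne j'$, their tags share at most one symbol in each coordinate, and so at most one corner. The two cores therefore share at most four corners, and the sum is at most $3(64+4)=204$. This proves (6).

**Step 4: Hints and lists.** The *hint* of an item test is the test itself. The hint of a port test $(h,w,o)$ is $(h,w,q)$, for a uniformly random end $q$ of $o$. Hints are used only to define the parameters $y$, and are separate from the random choices in Step 1. A hint *touches* $\alpha$ if it is a possible hint of a test in $\mathcal N(\alpha)$.

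Fix a factor $i$, a sheet $(h,w)$, and hints $\eta_{-i}=(\eta_l)_{l\ne i}$. Consider those $\beta\in\mathcal B$ such that $\beta_i$ is intended and lies on $(h,w)$, and $\eta_l$ touches $\beta_l$ for all $l\ne i$. Let $\Lambda[i,h,w,\eta_{-i}]$ be the set of tiles of these $\beta_i$.

Call this list *short* if it has at most $K|Q|$ tiles. For a short list, fix a function $y[i,h,w,\eta_{-i}]$ given by Lemma 4.3(c). For any other list use the zero function.

Now let $e=(e_1,\dots,e_t)\in\mathcal E^t$. If $e_i$ is a port test on the sheet $(h,w)$, give it the parameter
$$y_{i,e}=\mathbb E\;y[i,h,w,\eta_{-i}], \tag{7}$$
where the $\eta_l$ are independent hints of the $e_l$. Run the $t$ tests independently. Let $P_i(\beta_i,e)$ be the probability that the $i$th test detects $\beta_i$.

The product of the resulting functionals is nonzero on $V^{\otimes t}$, and hence on some $\beta\in\mathcal B$. By the union bound,
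$$\sum_{\beta\in\mathcal B}\prod_{i=1}^tP_i(\beta_i,e)\ge1\qquad\text{for every }e\in\mathcal E^t. \tag{8}$$

**Step 5: Most lists are short.** Call $e$ *good* if every list that can occur in (7) is short, for every $i$ such that $e_i$ is a port test. We show that at least a $1-\kappa$ fraction of $\mathcal E^t$ is good.

Let $\mathcal N^+(\alpha)$ be the set of tests with a possible hint that touches $\alpha$. A test shares a possible hint with at most five tests, itself included. So $|\mathcal N^+(\alpha)|\le1920$.

If $e_i$ is a port test, let $L_i(e)$ count the $\beta\in\mathcal B$ such that $\beta_i$ is intended and lies on the sheet of $e_i$, and $e_l\in\mathcal N^+(\beta_l)$ for all $l\ne i$. Otherwise put $L_i(e)=0$. Every list in (7) has at most $L_i(e)$ tiles.

Sixteen sheets carry $24|Q|$ port tests. For uniform $e$, therefore,
$$\mathbb E\,L_i(e)\le\frac{(2Y)^t\cdot24|Q|\cdot1920^{\,t-1}}{(216Y)^t}\le18^t|Q|.$$
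By Markov's inequality and a union bound over $i$, the fraction of $e$ that are not good is at most $t\,18^t/K\le\kappa$.

**Step 6: The gains multiply.** We prove that every $\beta\in\mathcal B$ satisfies
$$\sum_{e\text{ good}}\ \prod_{i=1}^tP_i(\beta_i,e)\le\big(216(1-2\kappa)\big)^t. \tag{9}$$

Let $I$ be the set of $i$ for which $\beta_i$ is intended, and let $(q_i,a_i)$ be its tile. For $l\notin I$, fix any $e_l\in\mathcal N(\beta_l)$. For $i\in I$, draw $e_i\in\mathcal N(\beta_i)$ independently, giving probability $1/216$ to each item test and $1/432$ to each port test. Then draw independent hints $\eta_1,\dots,\eta_t$ of $e_1,\dots,e_t$.

For $i\in I$ define $\Gamma_i\in[-1,1]$ as follows. If $e_i$ is an item test, $\Gamma_i=0$. If $e_i=(h,w,o)$, then
$$\Gamma_i=\begin{cases}\sigma_{q_i,o}\;y[i,h,w,\eta_{-i}]\big(z_{q_i,o}(a_i)\big)&\text{if }\Lambda[i,h,w,\eta_{-i}]\text{ is short},\\ 1&\text{otherwise.}\end{cases}$$
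Note that $\Gamma_i$ depends only on $e_i$ and $\eta_{-i}$. For good $e$ the second case does not occur. So (5), (7) and the inequality $1-x\le\exp(-x)$ give
$$\sum_{(e_i)_{i\in I}:\ e\text{ good}}\ \prod_{i\in I}P_i(\beta_i,e)\ \le\ 216^{|I|}\ \mathbb E\exp\Big(-\theta\sum_{i\in I}\mathbb E[\Gamma_i\mid e]\Big). \tag{10}$$

Let $S$ be the set of $i\in I$ such that $e_i$ is a port test and $\eta_i$ names the position $q_i$. Given $e$, each $i\in I$ with a port test belongs to $S$ with probability $1/2$, independently of $\eta_{-i}$. Hence
$$\mathbb E[\Gamma_i\mid e]=\mathbb E\big[2\cdot\mathbb 1\{i\in S\}\,\Gamma_i\mid e\big].$$
By Jensen's inequality, the expectation in (10) is at most
$$\mathbb E\exp\Big(-2\theta\sum_{i\in S}\Gamma_i\Big). \tag{11}$$

Now condition on all the hints $\eta$ instead. They determine $S$. The pairs $(e_i,\eta_i)$ are independent, so the $e_i$, and hence the $\Gamma_i$, are conditionally independent. For $i\in S$, the sheet of $e_i$ is known, and its port is uniform among the three ports of $q_i$.

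Every $\eta_l$ touches $\beta_l$, because $e_l\in\mathcal N(\beta_l)$. So $\beta$ itself places the tile $(q_i,a_i)$ in the list that defines $\Gamma_i$. If that list is short, (1) gives $\mathbb E[\Gamma_i\mid\eta]\ge\gamma/3$. If it is not, $\Gamma_i=1$ and the same bound holds. Using $\exp(x)\le1+x+x^2$ for $|x|\le1$, we obtain
$$\mathbb E\big[\exp(-2\theta\Gamma_i)\mid\eta\big]\le1-\frac{2\theta\gamma}3+4\theta^2=1-\frac{\gamma^2}{36}\qquad(i\in S).$$

Each $i\in I$ belongs to $S$ independently with probability $\frac{48}{432}\cdot\frac12=\frac1{18}$. Therefore (11) is at most
$$\mathbb E\Big(1-\frac{\gamma^2}{36}\Big)^{|S|}=\Big(1-\frac{\gamma^2}{648}\Big)^{|I|}=(1-2\kappa)^{|I|}.$$

This bound holds for every choice of the $e_l$ with $l\notin I$. Multiply (10) by $\prod_{l\notin I}b_{\beta_l}(e_l)$ and sum over those choices. By (6), each wild factor contributes at most $205\le216(1-2\kappa)$. This proves (9).

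**Step 7: Counting.** Sum (8) over good $e$, and apply Step 5 and (9):
$$(1-\kappa)(216Y)^t\le|\mathcal B|\,\big(216(1-2\kappa)\big)^t .$$
Since $(1-\kappa)/(1-2\kappa)\ge1+\kappa$, we conclude that $|\mathcal B|\ge(1+\kappa)^tY^t$. ∎

### Proof of Theorem 4.6

We have $\log K=O(t)$, so $Y=(2n)^{O(t)}$. The algorithm creates $N_0=(80Y)^t$ trees with $7t+1$ leaves each, which gives the runtime. Half of the nonzero entries of $V^{\otimes t}$ are negative. With $f=\Phi(V^{\otimes t})$, the score is therefore
$$g=\frac f{N_0}+\frac12 .$$

Suppose $G$ is 3-colorable. By Lemma 4.4, $f$ is a sum of $Y^t$ signed box indicators. Say $Y_+$ are positive and $Y_-$ are negative. Use the tree $\mathbb 1_B$ for each positive box and $1-\mathbb 1_B$ for each negative box, all with weight $1/N_0$. Add the constant tree 1 with weight $1/2-Y_-/N_0$, and the constant tree 0 with weight $1/2-Y_+/N_0$. The weights are nonnegative and sum to 1, and the score is $g$. Each nonconstant tree has depth $14t$ and $14t+1$ leaves.

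Suppose $G$ is far. An ensemble for $g$ becomes an ensemble for $f$ after we scale all leaves and shift the leaves of one tree. By Lemma 3.2 and Theorem 4.5, it has at least $(1+\kappa)^tY^t$ leaves. ∎

### Proof of Corollary 4.7

The two cases of Theorem 4.6 differ by a factor of at least $(1+\kappa)^t/(14t+3)$. This exceeds $2^{c_1t}$ for some constant $c_1>0$ and all large $t$. For fixed $t$, the reduction takes polynomial time.

Part 1 follows from (F1) with $t=\lfloor d/14\rfloor$. The small ensemble in the colorable case is a weighted vote of depth at most $d$, while the lower bound in the far case covers all ensembles. This gives the stated variants.

Part 2 follows with $t=\lfloor p/7\rfloor$. Unused features do not help, since fixing their values cannot increase the number of leaves.

For part 3, assume $\varepsilon<1/2$ and take $t=\lceil(\log 2n)^{1/\varepsilon}\rceil$. The reduction takes quasi-polynomial time, and $\log N=O(t^{2+\varepsilon})$. Since $(2+\varepsilon)(1/2-\varepsilon)<1$, we have $(\log N)^{1/2-\varepsilon}=o(t)$. An algorithm with the stated ratio would therefore separate the two cases of (F1) in quasi-polynomial time. ∎
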